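# Hidden Scalarization in Memoryless Diffusion Methods for Unconstrained Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the small-noise stationary laws of diffusion methods for smooth coercive vector optimization problems with at least two variables and two objectives. The drift and the nondegenerate noise matrix are fixed functions of the objectives and finitely many of their derivatives at the current point, and the drift points inward at infinity. We prove that no such method can, on generic problems, make the strictly dominated points exponentially unlikely without doing the same to some Pareto-optimal point. For continuous first-order methods, generic exponential concentration on the weakly Pareto-optimal set forces the drift to be the preconditioned gradient of one fixed utility function of the objectives, up to a term tangent to its level sets. The limit is then generically a single point. The converse holds for increasing $C^2$ utilities without critical points. For continuous methods that use only gradients, we obtain a necessary and sufficient condition, and the utility is a weighted sum. In particular, no continuous first-order common descent direction becomes globally convergent by the addition of small noise.

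**Key Words.** Vector optimization problems, stochastic differential equations, stationary distributions, scalarization, global optimization.

## 1. Introduction

We consider the problem

$$\text{(VOP)}\quad \min_{x\in\mathbb R^n} f(x),$$

where $f:\mathbb R^n\to\mathbb R^m$ is infinitely differentiable, $n\ge2$, and $m\ge2$. For $u,v\in\mathbb R^m$, we write $u\le v$ or $u<v$ if the inequality holds in every component. We put $\mathbf 1=(1,\dots,1)^\top$ and denote the unit vectors by $e_i$.

**Definition 1.1.** A point $x$ is Pareto-optimal if no $x'$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. It is strictly dominated if some $x'$ satisfies $f(x')<f(x)$. The points that are not strictly dominated form the weakly Pareto-optimal set $P(f)$.

For a scalar objective of sufficient growth, the equation $dX_t=-\nabla f(X_t)\,dt+\epsilon\,dB_t$ has a stationary density proportional to $\exp(-2f/\epsilon^2)$. This density concentrates on the global minimizers as $\epsilon\to0$ (Refs. 1–2). Thus, noise turns a local method into a global one.

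Schäffler, Schultz, and Weinzierl (Ref. 3) transferred this idea to (VOP), with the aim of covering the Pareto-optimal set by one path. They replaced the gradient by the element $q(x)$ of least norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$; see also Ref. 4. Under a growth condition, their process reaches every ball around a Pareto-optimal point in finite expected time. However, it reaches every other ball as well. A preference for optimal points has to show in the fraction of time spent near them, that is, in the stationary law. Does this law single out the Pareto-optimal set? If not, does some other drift achieve this?

We answer these questions for diffusions whose coefficients are computed from $f$ and finitely many of its derivatives at the current point. The noise is nondegenerate, and the drift points inward at infinity (Assumption A). No reversibility, rotational symmetry, or descent property is assumed. The results are as follows.

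(a) Suppose that, on generic problems, the neighborhoods of $P(f)$ are not exponentially unlikely. Then, along subsequences, the exponential order of the stationary density is generically given by one scalar function of the local data. This function is the same for all problems (Theorem 3.1).

(b) Consequently, no method of any order generically suppresses the strictly dominated points at an exponential rate while retaining all Pareto-optimal points (Theorem 3.2).

(c) A continuous first-order method that generically concentrates on $P(f)$ at an exponential rate is a Langevin method for a fixed utility $U(f(x))$, up to a drift along its level sets. It generically selects a single point (Theorem 4.1). The converse holds for increasing $U\in C^2$ without critical points (Theorem 4.2). If only gradients are used, we obtain an equivalence, with $U$ a weighted sum (Theorem 4.3).

(d) Every continuous first-order common descent direction violates even the weak hypothesis of (a) (Corollary 4.1).

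Several lines of earlier work are related. The diffusion of Ref. 3 is also studied in Ref. 5 as a multiobjective Langevin dynamics. On finite search spaces, acceptance rules for multiobjective annealing and their convergence to the Pareto-optimal set are treated in Refs. 6–7. An archive is used in Ref. 8 to avoid a composite objective. That a drift along level sets preserves the local quasipotential is classical (Ref. 9, Chapter 4), and Theorem 4.2 is a global version of this fact. Diffusions with a prescribed Gibbs law are described in Ref. 10. Our main contribution is the necessity statement: no law is prescribed, and the existence of a scalar objective is deduced from convergence alone. The conclusion resembles the representation theorems of Luce and Harsanyi (Refs. 11–12), and our proof derives an analog of Luce's independence of irrelevant alternatives.

In Section 2, we define the methods and prove a comparison principle for their stationary laws. In Section 3, we construct the hidden scalar objective. Section 4 treats first-order methods. In Section 5, we show that a uniformly small change of $f$ can trap the method of Ref. 3 near any prescribed point.

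## 2. Stationary Laws of Memoryless Methods

Let $j^kf(x)=(f(x),Df(x),\dots,D^kf(x))$ be the $k$-jet of $f$ at $x$, and let $\mathcal J^k$ be the finite-dimensional space of such jets. We write $S(x,r)$ for the open ball with center $x$ and radius $r$, and $S_N=S(0,N)$.

**Definition 2.1.** A method of order $k\ge1$ is a pair $(b,a)$. Here, $b:\mathcal J^k\to\mathbb R^n$ is Borel measurable and locally bounded, and $a$ is a locally Lipschitzian map from $\mathcal J^k$ to the symmetric positive-definite $n\times n$ matrices. The method is called continuous if $b$ is continuous.

With $b_f(x)=b(j^kf(x))$, $a_f(x)=a(j^kf(x))$, and a Brownian motion $\{B_t\}$, the method consists of the equation

$$\text{(SDE)}\quad dX_t=-b_f(X_t)\,dt+\epsilon\,a_f(X_t)^{1/2}\,dB_t .$$

Put $\tau=\epsilon^2/2$. The generator of (SDE) is

$$L\varphi=\tau\operatorname{tr}(a_fD^2\varphi)-b_f^\top\nabla\varphi .$$

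Every method in this paper is required to confine the process for at least one problem.

**Assumption A.** There exist a smooth $f^0$ and constants $c,R>0$ such that all components of $f^0(x)$ tend to $\infty$ as $|x|\to\infty$, the matrix $a_{f^0}$ is bounded, and

$$x^\top b_{f^0}(x)\ge c,\qquad\text{for } |x|\ge R.$$

The method of Ref. 3 has $k=1$, $b=q$, and $a=I_n$. It fulfills Assumption A with $f^0=|x|^2\mathbf 1$. It is continuous, although $q$ need not be locally Lipschitzian (Ref. 13).

We fix $f^0$. For integers $N>R+1$, let

$$\mathcal F_N=\{f\in C^\infty(\mathbb R^n,\mathbb R^m):\ f=f^0\text{ outside }S_N\},\qquad \mathcal F=\bigcup_N\mathcal F_N .$$

With the topology of uniform convergence of all derivatives, $\mathcal F_N$ is a Polish space. A property holds *generically* if, for each $N$, it holds on a residual subset of $\mathcal F_N$, that is, on a set containing a countable intersection of dense open sets. For $f\in\mathcal F$, the set $P(f)$ is compact. Moreover, the minimizers of each single objective include a Pareto-optimal point, as one sees by minimizing $\mathbf 1^\top f$ over them.

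We use the following known facts (Ref. 14, Chapters 1, 2, and 4). Suppose that some $\varphi\in C^2$ tends to $\infty$ at infinity and satisfies $L\varphi\le-1$ outside a compact set. Then, exactly one probability measure $\pi_f$ satisfies $\int L\psi\,d\pi_f=0$ for all compactly supported $\psi\in C^2$. This is the stationary law. It has a positive continuous density $\rho_f\in W^{1,2}_{\rm loc}$, and every such $\varphi$ satisfies

$$\int (L\varphi)^-\,d\pi_f\le\int(L\varphi)^+\,d\pi_f. \tag{1}$$

For $f\in\mathcal F$ and small $\tau$, a multiple of $|x|^2$ is such a function. The density is a weak solution of

$$\operatorname{div}\Phi=0,\qquad \Phi=\tau a_f\nabla\rho+(b_f+\tau\operatorname{div}a_f)\rho . \tag{2}$$

We call $\Phi$ the flux of $\rho$. Suppressing the dependence on $\tau$, we put

$$w_f=-\tau\log\rho_f .$$

**Lemma 2.1.** Let $f\in\mathcal F$.

(i) If $|j^kf|\le M$ along a path of length $\ell$ from $x$ to $x'$, then

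$$|w_f(x)-w_f(x')|\le C(M)(\ell+\tau),\qquad\text{for }\tau\le\tau_0 .$$

The constant $C(M)$ depends only on $M$ and the method. The threshold $\tau_0$ may depend on $f$ and on a compact set containing the path.

(ii) If $x^\top b_f(x)\ge c'>0$ for $|x|\ge R'$, then, for all $R''>R'$,

$$\limsup_{\tau\to0}\ \tau\log\pi_f(\{|x|\ge R''\})<0 .$$

**Proof.**

(i) For small $\tau$, we have $|j^kf|\le M+1$ and $|\tau\operatorname{div}a_f|\le1$ within distance $4\tau$ of the path. For $x_0$ on the path, the function $\xi\mapsto\rho_f(x_0+\tau\xi)$ therefore solves, on $S(0,4)$, a divergence-form equation whose ellipticity and coefficient bounds depend only on $M$. By the Harnack inequality (Ref. 15, Theorem 8.20), the oscillation of $\log\rho_f$ on $S(x_0,\tau)$ is bounded in terms of $M$. Chaining these balls along the path gives the claim.

(ii) For $\varphi=(|x|/R')^p$, we have

$$L\varphi=\frac{p}{R'^2}\Big(\frac{|x|}{R'}\Big)^{p-2}\Big[\tau\operatorname{tr}a_f+\tau(p-2)\frac{x^\top a_fx}{|x|^2}-x^\top b_f\Big].$$

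Take $p=\kappa/\tau$ with a small constant $\kappa>0$. For small $\tau$, the bracket is at most $-c'/2$ for $|x|\ge R'$, and it is bounded for $|x|\le R'$. By (1), the integral of $(|x|/R')^{p-2}$ over $\{|x|\ge R'\}$ with respect to $\pi_f$ stays bounded. The claim follows. □

Let $f\in\mathcal F_N$. By Lemma 2.1 and the Arzelà–Ascoli argument, every sequence $\tau\to0$ has a subsequence along which $w_f$ converges locally uniformly. We call each limit $W$ a *rate function* of $f$. It is locally Lipschitzian, has minimum $0$, and is positive for $|x|>R'$ whenever $R'$ is as in (ii). In particular, it is positive outside $\bar S_N$. Along the subsequence, $\tau\log\pi_f(O)\to-\inf_OW$ for every bounded open set $O\neq\emptyset$.

**Definition 2.2.** On the problem $f\in\mathcal F$, a method is called

(i) *consistent* if $\tau\log\pi_f(O)\to0$ for every open $O\supset P(f)$;

(ii) *convergent* if $\limsup\tau\log\pi_f(\mathbb R^n\setminus O)<0$ for every open $O\supset P(f)$;

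(iii) *covering* if $\tau\log\pi_f(O)\to0$ for every open $O$ containing a Pareto-optimal point.

These properties mean, respectively, that every rate function vanishes somewhere on $P(f)$, vanishes only on $P(f)$, or vanishes at all Pareto-optimal points. Consistency is a weak requirement. It follows from (ii), from (iii), and also from $\pi_f(O)\to1$ for all open $O\supset P(f)$, at any speed.

In general, there is no formula for $\rho_f$. The next lemma takes the place of one. It shows that a change of the problem behind a sphere is felt on the other side only through the oscillation on that sphere. The proof is a relative entropy computation of the kind used in Ref. 16.

**Lemma 2.2.** Let $\Omega$ be an open ball or an open spherical shell. Let $\rho,\tilde\rho$ be positive continuous $W^{1,2}_{\rm loc}$ solutions on $\mathbb R^n$ of two equations of the form (2), with the same $\tau$, whose coefficients agree on $\Omega$. Then,

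$$\operatorname*{osc}_{\bar\Omega}\log(\tilde\rho/\rho)\le\sum_\Sigma\operatorname*{osc}_{\Sigma}\log(\tilde\rho/\rho),$$

where $\Sigma$ runs through the boundary spheres of $\Omega$. The same holds if $\Omega$ is the complement of finitely many disjoint closed balls, $\rho=\rho_f$, and $\tilde\rho=\rho_{\tilde f}$, where $f,\tilde f\in\mathcal F$ agree on $\Omega$.

**Proof.** Put $u=\tilde\rho/\rho$. Since $n\ge2$, the set $\Omega$ is connected, so $u(\bar\Omega)$ is an interval. It suffices to show that the interior of this interval lies in the compact set $u(\partial\Omega)$. Otherwise, there is a compact interval $I\subset u(\Omega)$ of positive length that is disjoint from $u(\partial\Omega)$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ to the left of $I$ and to $1$ to the right of $I$. Put $\Psi(t)=\int_0^ts\psi'(s)\,ds$. Each boundary sphere is connected, so $\psi(u)$ and $\Psi(u)$ are constant near it. We extend them from $\Omega$ to each component of the complement by these constants. On $\Omega$, the fluxes satisfy

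$$\tilde\Phi-u\Phi=\tau\rho\,a\nabla u,$$

where $a$ is the common matrix coefficient.

Let $\chi=\chi_0(|x|/s)$, where $\chi_0$ is smooth, nonincreasing, equal to $1$ on $[0,1]$, and equal to $0$ on $[2,\infty[$. Take $s$ so large that $S(0,s)\supset\partial\Omega$. We test the equation for $\tilde\rho$ with $\chi\psi(u)$, test the equation for $\rho$ with $\chi\Psi(u)$, and subtract. This gives

$$\tau\int_\Omega\chi\rho\,\psi'(u)\,\nabla u^\top a\nabla u\,dx=-\int\nabla\chi^\top\big[\psi(u)\tilde\Phi-\Psi(u)\Phi\big]\,dx. \tag{3}$$

For bounded $\Omega$, the right side is zero: on the support of $\nabla\chi$, the factors $\psi(u)$ and $\Psi(u)$ are constants, and both fluxes are divergence-free.

For unbounded $\Omega$, the bracket is the flux of $\sigma=\psi(u)\tilde\rho-\Psi(u)\rho$ on $\Omega$. Thus, the right side equals $\int_\Omega\sigma L\chi\,dx$, and $0\le\sigma\le\tilde\rho$. For large $s$, Assumption A gives $L\chi\ge-Cs^{-2}$. Since $\int\tilde\rho\,L\chi\,dx=0$, we obtain $\int\tilde\rho\,|L\chi|\,dx\le2Cs^{-2}$. Hence, the right side of (3) tends to zero as $s\to\infty$.

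In both cases, $\nabla\psi(u)=0$ almost everywhere on $\Omega$. This is impossible, because $\psi(u)$ takes the values $0$ and $1$ there. □

## 3. Hidden Scalar Objective

Suppose that a method is consistent on residual sets $\mathcal G_N\subset\mathcal F_N$. We shall modify problems inside two small balls, and the modified problems must again belong to $\mathcal G_N$.

Let $A\subset S_N$ be a union of two disjoint closed balls with rational centers and radii. Let $\mathcal D_A$ be the Fréchet space of smooth maps $\mathbb R^n\to\mathbb R^m$ that vanish outside $A$. Define

$$\mathcal H_N=\big\{f\in\mathcal G_N:\ \{h\in\mathcal D_A: f+h\in\mathcal G_N\}\text{ is residual for every such }A\big\}.$$

The map $(f,h)\mapsto(f+h,h)$ is a homeomorphism of $\mathcal F_N\times\mathcal D_A$, so the pairs with $f+h\in\mathcal G_N$ form a residual set. By the Kuratowski–Ulam theorem (Ref. 17, Theorem 8.41), the section of this set over $f$ is residual for a residual set of $f$. There are countably many sets $A$. Hence, $\mathcal H_N$ is residual.

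The following lemma is the main step. We dig two narrow wells with almost the same bottom value. An arbitrarily small change decides which well contains $P(f)$, so a consistent method must rate both bottoms almost equally. This determines how it rates the two rims, whatever the rest of the problem may be.

**Lemma 3.1.** Let $f\in\mathcal F_N$ and $g\in\mathcal F_{N'}$. Let $x_1\ne x_2$ in $S_N$ and $z_1\neq z_2$ in $S_{N'}$ satisfy

$$j^{k-1}f(x_i)=j^{k-1}g(z_i),\qquad i=1,2 .$$

For each $\delta>0$, there are neighborhoods of $f$ and $g$ such that all $\hat f\in\mathcal H_N$ and $\hat g\in\mathcal H_{N'}$ in these neighborhoods satisfy

$$\limsup_{\tau\to0}\big|[w_{\hat f}(x_2)-w_{\hat f}(x_1)]-[w_{\hat g}(z_2)-w_{\hat g}(z_1)]\big|\le\delta .$$

**Proof.** Let $p_i(\xi)$ be the common Taylor polynomial of degree $k-1$ of $f(x_i+\xi)$ and $g(z_i+\xi)$. Choose $y^*\in\mathbb R^m$ such that $f,g\ge y^*+\mathbf 1$ everywhere and $p_1,p_2\ge y^*$ on the unit ball. Let $r<1/5$ be so small that the closed balls of radius $5r$ around $x_1,x_2$ are disjoint and lie in $S_N$, and likewise for $z_1,z_2$. Let $\hat f,\hat g$ be within $r^k$ of $f,g$ in the $C^k$ norm. Below, $C$ denotes constants independent of $r$, $\hat f$, $\hat g$, and $\tau$.

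*Step 1. Construction of the wells.* Fix a smooth function $\theta:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$. Put $\theta_s(\xi)=\theta(|\xi|/r-s)$. Let $\tilde f=\hat f$ outside the balls $S(x_i,4r)$, and define inside them

$$\tilde f(x_i+\xi)=(1-\theta_3)\hat f(x_i+\xi)+(\theta_3-\theta_2)p_i(\xi)+\theta_2\,y^*-\sigma_i\,r^k\theta_1\mathbf 1,$$

with $(\sigma_1,\sigma_2)=(0,1)$. Define $\tilde g$ from $\hat g$ and $z_1,z_2$ in the same way, but with $(\sigma_1,\sigma_2)=(1,0)$. We obtain the following properties:

(A) $\tilde f=\hat f$ outside the balls $S(x_i,5r)$, and $\tilde g=\hat g$ outside the balls $S(z_i,5r)$;

(B) $\tilde f(x_i+\xi)=\tilde g(z_i+\xi)$ on the shells $2r\le|\xi|\le3r$;

(C) the $k$-jets of $\tilde f$ and $\tilde g$ are bounded by $C$ on the cores $|\xi|\le2r$ and on the collars $3r\le|\xi|\le5r$;

(D) $P(\tilde f)\subset S(x_2,2r)$ and $P(\tilde g)\subset S(z_1,2r)$.

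For (C), note that the derivatives of order $l\le k$ of $\hat f(x_i+\xi)-p_i(\xi)$ are $O(r^{k-l})$, while those of $\theta_s$ are $O(r^{-l})$. For (D), note that $\tilde f(x_2)=y^*-r^k\mathbf 1$, while $\tilde f\ge y^*$ outside $S(x_2,2r)$. The same arguments apply to $\tilde g$.

*Step 2. Passage to generic wells.* Choose a union $A$ of two rational closed balls lying between $\bar S(x_i,4r)$ and $S(x_i,5r)$, and choose $A'$ likewise for the $z_i$. Let $\mathcal E$ be the closed subspace of pairs $(h,h')\in\mathcal D_A\times\mathcal D_{A'}$ with $h(x_i+\xi)=h'(z_i+\xi)$ on both shells.

Both projections of $\mathcal E$ are surjective; given $h$, take $h'(z_i+\xi)=\theta_3(\xi)h(x_i+\xi)$. By the open mapping theorem, they are open, so preimages of residual sets are residual. Since $\hat f\in\mathcal H_N$ and $\tilde f-\hat f\in\mathcal D_A$, the set of $h$ with $\tilde f+h\in\mathcal G_N$ is residual. The analogous statement holds for $\tilde g$. Hence, there are arbitrarily small pairs $(h,h')\in\mathcal E$ with $\tilde f+h\in\mathcal G_N$ and $\tilde g+h'\in\mathcal G_{N'}$. Sufficiently small pairs preserve (A)–(D). Thus, we may assume that the method is consistent on $\tilde f$ and $\tilde g$.

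*Step 3. Comparison.* All functions are now fixed, and $\tau\to0$. We write $\approx$ and $\lesssim$ for equality and inequality up to an additive error $Cr+o(1)$.

Two points of a core, or of a collar, are joined within it by a path of length at most $Cr$. By (C) and Lemma 2.1, the oscillations of $w_{\tilde f}$ and $w_{\tilde g}$ on each core and each collar are $\approx0$. So are the oscillations of $w_{\hat f}$ and $w_{\hat g}$ on the closed balls of radius $5r$. Define the depths of the wells by

$$E_i=w_{\tilde f}(x_i+5re_1)-w_{\tilde f}(x_i),\qquad E_i'=w_{\tilde g}(z_i+5re_1)-w_{\tilde g}(z_i).$$

By (B), Lemma 2.2 applies to $\rho_{\tilde f}(x_i+\cdot)$ and $\rho_{\tilde g}(z_i+\cdot)$ on the shell. Its two boundary spheres belong to the core and the collar. Therefore, $E_i\approx E_i'$. No bound on the coefficients inside the shell enters this estimate.

By (A), Lemma 2.2 also applies outside the balls of radius $5r$. It gives

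$$w_{\hat f}(x_2)-w_{\hat f}(x_1)\approx E_2-E_1+w_{\tilde f}(x_2)-w_{\tilde f}(x_1),$$

$$w_{\hat g}(z_2)-w_{\hat g}(z_1)\approx E_2'-E_1'+w_{\tilde g}(z_2)-w_{\tilde g}(z_1).$$

Rate functions are nonnegative, so consistency and (D) yield

$$w_{\tilde f}(x_2)\lesssim0\lesssim w_{\tilde f}(x_1),\qquad w_{\tilde g}(z_1)\lesssim0\lesssim w_{\tilde g}(z_2).$$

Consequently,

$$w_{\hat f}(x_2)-w_{\hat f}(x_1)\lesssim E_2-E_1\approx E_2'-E_1'\lesssim w_{\hat g}(z_2)-w_{\hat g}(z_1).$$

Exchanging the roles of $f$ and $g$ gives the reverse inequality. It remains to choose $r$ with $Cr\le\delta$. □

**Theorem 3.1.** Let a method of order $k$ fulfill Assumption A and be generically consistent. Then, every sequence $\tau\to0$ has a subsequence for which there is a continuous function $U:\mathcal J^{k-1}\to\mathbb R$ with the following property. For every $N$ and every $f$ in the residual set $\mathcal H_N$,

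$$-\tau\log\rho_f(x)\ \longrightarrow\ U(j^{k-1}f(x))-\min_{\bar S_N}U(j^{k-1}f), \tag{4}$$

uniformly on $\bar S_N$ along the subsequence.

**Proof.** Choose countable dense sets $\mathcal C_N\subset\mathcal H_N$. By a diagonal argument, there is a subsequence along which $w_{\hat f}$ converges for all $\hat f\in\bigcup_N\mathcal C_N$.

Let $f\in\mathcal F_N$, and let $\hat f\to f$ within $\mathcal C_N$. The corresponding rate functions are uniformly Lipschitzian on $\bar S_N$ and have minimum $0$ there. By Lemma 3.1 with $g=f$ and $z_i=x_i$, their increments between any two points of $S_N$ satisfy the Cauchy criterion. Hence, they converge uniformly on $\bar S_N$ to a function $W_{f,N}$. The map $f\mapsto W_{f,N}$ is continuous, because it is defined at every point as a limit along one dense set.

For $f\in\mathcal H_N$, we may also take $\hat g=f$ in Lemma 3.1. It follows that every limit of $w_f$ along our subsequence has the same increments on $\bar S_N$ as $W_{f,N}$, and the same minimum. Thus, $w_f\to W_{f,N}$ uniformly on $\bar S_N$.

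Now, apply Lemma 3.1 to arbitrary $f$ and $g$. It shows that, for $x_1\ne x_2$ in $S_N$,

$$W_{f,N}(x_2)-W_{f,N}(x_1)=\Gamma\big(j^{k-1}f(x_1),\,j^{k-1}f(x_2)\big),$$

with a function $\Gamma$ independent of $f$, $N$, $x_1$, and $x_2$. Any three jets are attained by one $f\in\mathcal F_N$ at three distinct points. Therefore,

$$\Gamma(\zeta_1,\zeta_2)=U(\zeta_2)-U(\zeta_1),\qquad\text{where }U=\Gamma(0,\cdot).$$

A problem with jet $0$ at $x_1$ and jet $\zeta$ at $x_2$ can be chosen to depend continuously on $\zeta$. Hence, $U$ is continuous. Since $W_{f,N}$ has minimum $0$, we obtain (4). □

Whether a point is dominated depends on the rest of the problem. By (4), the relative weight of two points does not. This conflict yields the next theorem. Its second part involves no exponential rates, but concerns all problems instead of generic ones.

**Theorem 3.2.** Consider methods of any order that fulfill Assumption A.

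(i) No method is generically both convergent and covering.

(ii) No continuous method has both of the following properties for all $f\in\mathcal F$: $\pi_f(O)\to1$ for every open $O\supset P(f)$, and $\liminf\pi_f(O)>0$ for every open $O$ containing a Pareto-optimal point.

**Proof.** Take disjoint closed balls $A_1,A_2,A_3\subset S_N$. Let $\phi_l$ be smooth, with values in $[0,1]$, with support in the interior of $A_l$, and equal to $1$ at its center. Let $f^1\in\mathcal F_N$ be constant near $A_3$. For large $K$, put

$$g^*=f^1-K\phi_1e_1-K^3\phi_2e_2,\qquad f^*=g^*-K^2\phi_3\mathbf 1 .$$

For $g^*$, the first objective is minimized only inside $A_1$ and the second only inside $A_2$. Thus, the interiors of both balls contain Pareto-optimal points. For $f^*$, this is still true of $A_2$, but the center of $A_3$ strictly dominates all of $A_1$. These properties persist under small perturbations.

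(i) Suppose that such a method exists. Let $\mathcal G_N$ be the set on which it is convergent and covering, and take $U$ from Theorem 3.1. The numbers $\mu_l(f)=\min_{A_l}U(j^{k-1}f)$ depend continuously on $f$. For $f\in\mathcal H_N$ close to $f^*$, formula (4) gives $\mu_1(f)>\mu_2(f)$. The problem $g=f+K^2\phi_3\mathbf 1$ is close to $g^*$. By the covering property, $\mu_1=\mu_2$ on $\mathcal H_N$ near $g$, and hence at $g$. But $f=g$ near $A_1\cup A_2$, a contradiction.

(ii) Suppose that such a method exists. For each $y\in\mathbb R^m$, we can join $y+|x|^{2k}\mathbf 1$ to $f^0$ by a cutoff far from the origin. This gives $f\in\mathcal F$ with

$$j^kf(0)=(y,0,\dots,0),\qquad f(x)>y\quad\text{for }x\ne0. \tag{5}$$

Then, $P(f)=\{0\}$, so $\pi_f$ converges weakly to the Dirac measure at $0$. Letting $\tau\to0$ in $\int L\psi\,d\pi_f=0$, we get $b(y,0,\dots,0)=0$.

Consequently, near $\partial A_3$, both $\rho_{f^*}$ and $\rho_{g^*}$ solve $\operatorname{div}(a_0\nabla\rho)=0$ with a constant matrix $a_0$. By the Harnack inequality, the oscillations of their logarithms on $\partial A_3$ are bounded independently of $\tau$. By Lemma 2.2, the ratios $\pi(A_1)/\pi(A_2)$ for $f^*$ and $g^*$ differ by a bounded factor. However, the first ratio tends to zero, and the second is bounded away from zero. □

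## 4. Classification of First-Order Methods

From now on, $k=1$ and the method is continuous. We write $b(y,J)$ and $a(y,J)$, where $y=f(x)$ and $J=Df(x)\in\mathbb R^{m\times n}$. The function $U$ of Theorem 3.1 now depends only on the objective values. To recover the drift from it, we use

$$H_f(x,p)=p^\top a_f(x)p-p^\top b_f(x).$$

The next lemma says that rate functions solve $H_f=0$ in the sense of Barron and Jensen (Ref. 18). We include the proof because $b_f$ is only continuous.

**Lemma 4.1.** Let $W$ be a rate function of $f\in\mathcal F_N$. If $\psi\in C^1$ and $W-\psi$ has a local minimum at $x_0$, then $H_f(x_0,\nabla\psi(x_0))=0$. In particular, $H_f(x,\nabla W(x))=0$ wherever $W$ is differentiable. Under the hypotheses of Theorem 3.1, the same statements hold on $S_N$ with $U\circ f$ in place of $W$, for every $f\in\mathcal F_N$.

**Proof.** By subtracting $|x-x_0|^2$ from $\psi$, we may assume that the minimum is strict. First, let $\psi$ be smooth. Take a cutoff function $\chi$ equal to $1$ near $x_0$, supported in a closed ball on which $x_0$ is the only minimizer. For $\varphi=\chi e^{\psi/\tau}$, the function $\tau e^{-\psi/\tau}L\varphi$ is bounded uniformly in small $\tau$, and it equals $H_f(x,\nabla\psi)+O(\tau)$ near $x_0$. Its integral against $e^{(\psi-w_f)/\tau}dx$ is zero. After normalization on the ball, these measures converge to the Dirac measure at $x_0$ along the sequence defining $W$. Hence, $H_f(x_0,\nabla\psi(x_0))=0$.

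Uniform approximations of a function with a strict local minimum at $x_0$ have local minimizers tending to $x_0$. Approximating $\psi$ in $C^1$ by smooth functions therefore proves the claim for $\psi\in C^1$. Approximating $f$ by elements of $\mathcal H_N$ and using (4) proves it for $U\circ f$. Finally, a continuous function can be touched from below by a $C^1$ function at each point of differentiability (Ref. 19, Section 10.1.2). □

The classification is expressed by the identity

$$(J^\top\alpha)^\top\big[b(y,J)-a(y,J)J^\top\alpha\big]=0,\qquad\text{for all }J\in\mathbb R^{m\times n}. \tag{6}$$

If it holds for all $y$ with $\alpha=\nabla U(y)$, then, for every problem,

$$b_f=a_f\nabla(U\circ f)+\ell_f,\qquad \ell_f\perp\nabla(U\circ f).$$

We call $U$ strictly increasing if $y<y'$ implies $U(y)<U(y')$.

**Theorem 4.1.** Consider a continuous first-order method that fulfills Assumption A.

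(i) If it is generically consistent, then each function $U:\mathbb R^m\to\mathbb R$ of Theorem 3.1 is locally Lipschitzian, nondecreasing, and nonconstant. Identity (6) holds with $\alpha=\nabla U(y)$ at every point $y$ of differentiability.

(ii) If it is generically convergent, then $U$ is strictly increasing, continuously differentiable, and unique up to a constant. Identity (6) holds with $\alpha=\nabla U(y)$ for all $y$, and (4) holds generically without passing to a subsequence. For generic $f$, the laws $\pi_f$ converge weakly to a single Dirac measure.

**Proof.**

(i) Let $f(x)=y+(e_1^\top x)v$ on the unit ball, with $|v|=1$. Apply Lemma 2.1(i) and (4) to approximations of $f$ from $\mathcal H_N$. This gives $|U(y+tv)-U(y)|\le Ct$ for $0\le t\le1$, with $C$ locally uniform in $y$. Thus, $U$ is locally Lipschitzian. Taking $f(x)=y+Jx$ near $0$ in Lemma 4.1 gives (6).

Let $y<y'$. For large $N$, choose $f\in\mathcal F_N$ that satisfies (5) and takes the value $y'$ somewhere in $S_N$. As $\hat f\to f$ within $\mathcal H_N$, the sets $P(\hat f)$ shrink to the origin. By consistency and (4), each of them contains a minimizer of $U\circ\hat f$ on $\bar S_N$. In the limit, $U(y)\le U(y')$. By continuity, $U$ is nondecreasing.

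If $f\in\mathcal H_N$ is close to $f^0$, then $x^\top b_f(x)\ge c/2$ for $|x|\ge R$. Its rate functions are positive for $R<|x|\le N$ and vanish somewhere in $\bar S_N$. Thus, $U$ is not constant.

(ii) We take for $\mathcal G_N$ the set on which the method is convergent. Suppose that $y<y'$ and $U(y)=U(y')$. Then, $U$ is constant on the box between $y$ and $y'$. Take $f$ as in (5), with the center of the box in place of $y$. Fix a small $x\ne0$ for which $f(x)$ is in the open box. For $\hat f\in\mathcal H_N$ close to $f$, the point $x$ is strictly dominated, and both $\hat f(x)$ and $\hat f(P(\hat f))$ lie in the box. By (4) and consistency, the rate function vanishes at $x$. This contradicts convergence. Hence, $U$ is strictly increasing.

Next, fix $y\in\mathbb R^m$ and $v>0$. Put

$$\phi(t)=U(y+tv),\qquad \beta(t)=\frac{b_1(y+tv,\,ve_1^\top)}{a_{11}(y+tv,\,ve_1^\top)}.$$

Apply Lemma 4.1 to a problem equal to $y+(t+e_1^\top x)v$ near $0$. It shows that $\eta'(t)\in\{0,\beta(t)\}$ whenever $\eta\in C^1$ and $\phi-\eta$ has a local minimum at $t$. In particular, $\phi'\in\{0,\beta\}$ wherever $\phi'$ exists. Since $\phi$ is strictly increasing and locally Lipschitzian, $\phi'=\beta>0$ on a dense set. Thus, $\beta\ge0$.

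Suppose that $\phi'(t_0)=0<\beta(t_0)$, and put $\mu=\beta(t_0)/2$. Choose $t_1>t_0$ such that $\phi'(t_1)=\beta(t_1)$ and $\beta>\mu$ on $[t_0,t_1]$. Then, $\phi(t)-\mu t$ has an interior minimizer $t$ in this interval. This gives $\mu\in\{0,\beta(t)\}$, which is false. Hence, $\phi'=\beta$ almost everywhere, and therefore everywhere.

It follows that $U$ has a continuous derivative in each direction $v>0$, determined by the method alone. These directions contain a basis. So $U\in C^1$, and $U$ is unique up to a constant. Consequently, the limit in (4) does not depend on the subsequence.

Finally, for $l\in\mathbb N$, consider the $f\in\mathcal F_N$ for which the minimizers of $U\circ f$ on $\bar S_N$ form a set of diameter less than $1/l$. They form an open set. To see that it is dense, let $f\in\mathcal H_N$. By continuity of $b_f$, the hypothesis of Lemma 2.1(ii) holds with some $R'<N$, so the minimizers lie in $S_N$. Subtract from all components of $f$ a small nonnegative bump centered at one minimizer. Since $U$ is strictly increasing, all minimizers of the new problem lie in the support of the bump. This proves density. Hence, the minimizer is generically unique, and (4) and Lemma 2.1(ii) give the last claim. □

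A *descent method* is one with $Jb(y,J)\ge0$ for all $(y,J)$. Without noise, such a method never increases any objective. The method of Ref. 3 is an example.

**Corollary 4.1.** Consider continuous first-order methods that fulfill Assumption A.

(i) No descent method is generically consistent. That is, for each descent method there is a nonmeager set of problems $f$ in some $\mathcal F_N$, each having an open set $O\supset P(f)$ with $\liminf\tau\log\pi_f(O)<0$.

(ii) No method is generically covering, whether or not it is convergent.

**Proof.**

(i) Otherwise, Theorem 4.1(i) gives $y$ and $\alpha\ne0$ for which (6) holds. Choose $v$ with components of both signs and with $\alpha^\top v\ne0$. For $J=ve_1^\top$, the descent condition reads $v\,b_1(y,J)\ge0$, so $b_1(y,J)=0$. But (6) gives $b_1(y,J)=a_{11}(y,J)\,\alpha^\top v\ne0$.

(ii) A generically covering method is generically consistent, so Theorem 4.1(i) applies. Let $y_1<y_1'$ and $y_2>y_2'$. For large $N$, there is $f\in\mathcal F_N$ whose first two objectives have unique minimizers $x_1,x_2\in S_N$, with $f(x_1)=y$ and $f(x_2)=y'$. Approximations of $f$ have Pareto-optimal points tending to $x_1$ and to $x_2$. By the covering property and (4), $U(y)=U(y')$. Any two vectors stand in this relation to a common third one, with a large first and a very negative second component. So $U$ is constant, a contradiction. □

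We turn to the converse.

**Theorem 4.2.** Consider a continuous first-order method that fulfills Assumption A. Let $U\in C^2(\mathbb R^m)$ satisfy $\nabla U\ge0$ and $\nabla U\ne0$ everywhere, and let (6) hold for all $y$ with $\alpha=\nabla U(y)$. If $f\in\mathcal F$ and $V=U\circ f$ has finitely many critical points, then

$$w_f\to V-\min V,\qquad\text{locally uniformly.}$$

Such problems are generic, and the method is generically convergent.

**Proof.** Let $W$ be a rate function of $f$, and put $Z=W-V$. We have to show that $Z$ is constant.

Let $c_1<\dots<c_l$ be the critical values of $V$, and let $c_{l+1}=\sup V$. Since $U$ is strictly increasing and all $f_i$ tend to $\infty$, this supremum is not attained, and the sublevel sets below it are compact. We prove by induction that $Z$ is locally constant on $\{V<c_i\}$. For $i=1$, this set is empty. For $i=l+1$, it is $\mathbb R^n$.

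Assume the assertion for $i$. Let $\Omega$ be a component of $\{V<c_{i+1}\}$, and put $\Omega_0=\Omega\cap\{V\le c_i\}$. For $c_i<s<c_{i+1}$, the gradient flow of $V$ retracts $\Omega$ onto the compact set $\Omega\cap\{V\le s\}$. Hence, $\Omega_0$ is a decreasing intersection of nonempty compact connected sets, and it is connected.

The function $Z$ takes only countably many values on $\Omega_0$. Indeed, $\{V<c_i\}$ has countably many components, each regular point of level $c_i$ lies in the closure of one of them, and there are finitely many critical points. Therefore, $Z$ equals a constant $Z_0$ on $\Omega_0$. We show that $Z=Z_0$ on $\Omega$.

*Upper bound.* Put $b^*=2a_f\nabla V-b_f$. By Lemma 4.1 and (6), we have $H_f(x,\nabla W)=0$ almost everywhere and $H_f(x,\nabla V)=0$. Subtraction gives

$$b^{*\top}\nabla Z=-\nabla Z^\top a_f\nabla Z\le0,\qquad\text{almost everywhere.}$$

As $b^*$ is continuous and $Z$ is locally Lipschitzian, the mollifications $Z_\eta$ satisfy $b^{*\top}\nabla Z_\eta\le o(1)$ locally uniformly as $\eta\to0$. So $Z$ is nondecreasing along every solution of $\dot x=-b^*(x)$. Solutions exist by the Peano theorem, and along them

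$$\frac{d}{dt}V=-\nabla V^\top a_f\nabla V.$$

A solution starting in $\Omega$ therefore exists for all positive times and accumulates at a point of $\Omega_0$. Hence, $Z\le Z_0$ on $\Omega$.

*Lower bound.* Let $x\in\Omega$ and $c_i<s<s'<V(x)<s''<c_{i+1}$. Let $\chi\ge0$ be smooth, with compact support in $[s,c_{i+1}[$, equal to $1$ on $[s',s'']$, and nonincreasing beyond $s'$. For $0<\lambda<1$, put

$$\varphi=-\int_V^\infty\chi(t)e^{\lambda t/\tau}dt\quad\text{on }\Omega,\qquad\varphi=0\quad\text{elsewhere}.$$

This is a compactly supported $C^2$ function. By (6), on $\Omega$,

$$L\varphi=e^{\lambda V/\tau}\Big\{[\tau\chi'(V)-(1-\lambda)\chi(V)]\,\nabla V^\top a_f\nabla V+\tau\chi(V)\operatorname{tr}(a_fD^2V)\Big\}.$$

On the support of $\chi(V)$, the gradient of $V$ is bounded away from zero. Therefore, $\int L\varphi\,d\pi_f=0$ implies, for small $\tau$,

$$\int_{\Omega\cap\{s'\le V\le s''\}}e^{\lambda V/\tau}d\pi_f\le\int_{\Omega\cap\{s\le V\le s'\}}e^{\lambda V/\tau}d\pi_f .$$

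Comparing exponential orders, we obtain

$$W(x)-\lambda V(x)\ge\min_{\Omega\cap\{s\le V\le s'\}}(W-\lambda V).$$

Letting $\lambda\to1$ and then $s,s'\to c_i$ gives $Z(x)\ge Z_0$. This completes the induction. Thus, $W=V-\min V$. The minimizers of $V$ belong to $P(f)$, so the method is convergent on $f$.

*Genericity.* Suppose that $J^\top\alpha=0$ with $\alpha=\nabla U(y)$. Apply (6) to $J+t\alpha p^\top$, divide by $t$, and let $t\to0$. This gives $p^\top b(y,J)=0$ for all $p$. Hence, $b_f$ vanishes at the critical points of $V$. By Assumption A, these points form a compact subset of $S_N$ when $f\in\mathcal F_N$.

Let $\chi$ now be a cutoff function supported in $S_N$ and equal to $1$ near this subset. Consider the problems $f+\chi(x)(d_0+d^\top x)\mathbf 1$ with small $(d_0,d)\in\mathbb R^{1+n}$. The critical points of the corresponding functions $V$ lie in the interior of $\{\chi=1\}$. There, $(x,d_0,d)\mapsto\nabla V$ is a $C^1$ submersion, because the variation $(-p^\top x,p)$ of the parameters changes $\nabla V(x)$ by $(\mathbf 1^\top\nabla U)p$.

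Apply the Sard theorem to the projection of the $(n+1)$-dimensional zero set onto the parameter space. For almost all small parameters, all critical points are nondegenerate, and hence finite in number. Nondegeneracy is an open condition, so it holds on a dense open subset of $\mathcal F_N$. □

For methods that combine only the gradients, the necessary and the sufficient conditions coincide.

**Theorem 4.3.** Consider a continuous first-order method that fulfills Assumption A and whose coefficients $b(J)$, $a(J)$ do not depend on $y$. The following statements are equivalent:

(i) the method is generically consistent;

(ii) the method is generically convergent;

(iii) identity (6) holds for one fixed vector $\alpha\ge0$, $\alpha\neq0$.

In this case, $\pi_f$ converges for generic $f$ to the Dirac measure at the minimizer of the weighted sum $\alpha^\top f$.

**Proof.** Assume (i). The function $U$ of Theorem 4.1(i) is locally Lipschitzian, nondecreasing, and nonconstant, so it has a nonzero gradient $\alpha\ge0$ at some point. This gives (iii). Theorem 4.2 with $U(y)=\alpha^\top y$ shows that (iii) implies (ii), and (ii) implies (i). The last claim follows from Theorems 4.1(ii) and 4.2. □

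## 5. Example

By Corollary 4.1, the method of Ref. 3 is not generically consistent. The following construction shows how far it can be misled.

**Theorem 5.1.** Let $b=q$ and $a=I_n$. For every $f\in\mathcal F$, $x_0\in\mathbb R^n$, and $\delta>0$, there is $\tilde f\in\mathcal F$ such that $\tilde f=f$ outside $S(x_0,\delta)$, $|\tilde f-f|\le\delta$ everywhere, and

$$\pi_{\tilde f}(S(x_0,\delta))\to1,\qquad\text{as }\epsilon\to0 .$$

**Proof.** After a change of size at most $\delta/2$ inside $S(x_0,\delta)$, we may assume that $f$ is constant on a ball $S(x_0,2r)\subset S(x_0,\delta)$. Put $\eta=\delta/(2\sqrt m)$ and

$$\tilde f(x)=f(x)+F(|x-x_0|).$$

Here, $F$ is smooth and vanishes near $0$ and on $[r,\infty[$. As its argument decreases from $r$ to $0$, it runs $K$ times through the triangle

$$0\ \to\ \eta e_1\ \to\ \eta\mathbf 1\ \to\ 0,$$

moving monotonically along each side and resting at the vertices.

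On the first two sides, one of the gradients is zero, so $q=0$. On the third side, all gradients coincide, so $q=\nabla\tilde f_1$. Hence, $q=\nabla Q$ on $S(x_0,2r)$, where $Q$ is smooth and radial about $x_0$, vanishes outside $S(x_0,r)$, and satisfies $Q(x_0)=-K\eta$.

The function $e^{-Q/\tau}$ has zero flux for the coefficients $(\nabla Q,I_n)$. By Lemma 2.2, we compare $\rho_{\tilde f}$ with $e^{-Q/\tau}$ inside $S(x_0,r)$ and with $\rho_f$ outside. On the common boundary sphere, the jets of $\tilde f$ do not depend on $K$. Let $\tilde W$ and $W$ be rate functions of $\tilde f$ and $f$ along the same sequence. By Lemma 2.1(i), for $z$ on this sphere and $|x-x_0|\ge r$,

$$\tilde W(z)\ge\tilde W(x_0)+K\eta-C,\qquad \tilde W(x)\ge\tilde W(z)+W(x)-W(z)-C,$$

with $C$ independent of $K$. Rate functions are nonnegative, and $W(z)$ is bounded in terms of $f$. For large $K$, every rate function of $\tilde f$ is therefore at least $1$ outside $S(x_0,r)$. Together with Lemma 2.1(ii), this proves the claim. □

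If $x_0$ is strictly dominated and $\delta$ is small, the process thus spends almost all of its time among strictly dominated points. The reason is that $q$ does not resist a deterioration of the objectives one after another, but does follow their joint improvement. Steepness is not essential in this example, because replacing $\tilde f(x)$ by $\tilde f(\lambda x)$, $\lambda>0$, only dilates the stationary law.

Our results have three limitations. First, for methods that use the objective values, necessity gives a $C^1$ utility, whereas sufficiency is proved for $C^2$ utilities without critical points. Second, the hypotheses refer to generic nonconvex problems, so nothing is excluded for special classes such as convex problems. Third, the theorems concern the stationary law of one process with a fixed rule. They do not apply to methods with changing weights, momentum, an archive, or an interacting population.
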